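\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}

\title{Parallel ADMM Sharing over Distributed Features:\\ An Inexact Gradient Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel ADMM sharing lets $M$ parties that hold different features of the same samples train a joint model. The main theorem of Hu, Liu, Kong and Niu (2019) asserts that it converges to stationary solutions for a non-convex $L$-smooth loss when the penalty $\rho$ is large enough. We give a short proof of all its conclusions, for the same algorithm and class of problems, whenever $\rho>(3M+2)L$. The proof adds two elementary inequalities and uses neither the augmented Lagrangian nor strong convexity of the subproblems. The condition on $\rho$ has to change: under the conditions printed in the original, the theorem is false, already for least squares with three parties. A second short argument shows that replacing the printed condition $\rho\ge L$ by $\rho\ge(3M-2)L$ makes it true, and this constant is optimal for every $M\ge2$.
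\end{abstract}

\section{Introduction}

In many learning tasks the features of each sample are split among parties that cannot pool them. Hu, Liu, Kong and Niu \cite{hu} proposed an ADMM sharing algorithm for this setting, in which all parties update at once and each sends one number per sample. Their main result \cite[Theorem~1]{hu} is that, for a large penalty $\rho$, the constraint residual vanishes and every limit point is stationary, even for a non-convex loss.

Their argument follows the augmented Lagrangian through four lemmas. Simultaneous updates make this route difficult. If party $m$ changes its prediction by $e_m$, the Lagrangian picks up the cross term $\frac\rho2(\|\sum_m e_m\|^2-\sum_m\|e_m\|^2)$, which grows with $\rho$ as fast as the decrease that should absorb it. In \cite{hu} this term is given the wrong sign in Lemma~3 and loses its factor $\rho/2$ in Lemma~4.

In this paper, we follow the training objective itself. The parallel update is a proximal gradient step with an inexact gradient. The gradient error is bounded by a multiple of the constraint residual, and the residual obeys a contracting recursion driven by the steps. Adding these two facts gives the only lemma we need. The cross term now comes with a coefficient of order $L$, the smoothness constant of the loss, so a large $\rho$ absorbs it. The complete proof is Section~\ref{sec:proof1}.

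Our statement differs from the printed one in how large $\rho$ must be. The conditions listed in \cite{hu} do not involve the number $M$ of parties, and Example~\ref{ex} shows that they are insufficient, so the literal statement cannot be proved. Theorem~\ref{thm:main} replaces them by the single inequality $\rho>(3M+2)L$ and keeps every conclusion, with no new assumption on the problem. Section~\ref{sec:sharp} lowers the constant to its optimal value $3M-2$.

\subsection{Related Work}

{\bf Non-convex ADMM.} Hong, Luo and Razaviyayn \cite{hong} prove convergence for sequential sharing by showing that the augmented Lagrangian decreases and is bounded below. We take from them, as \cite{hu} does, the identity $y^t=\nabla l(z^t)$. Themelis and Patrinos \cite{tp} simplify the two-block theory and obtain tight penalty bounds by relating ADMM to a forward--backward step. That viewpoint is the closest to ours. Neither analysis covers simultaneous updates.

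{\bf Parallel ADMM.} Direct Jacobi splitting can diverge even on convex problems \cite{he}. Known remedies modify the iteration by relaxation \cite{he}, proximal terms \cite{deng,melo,maia} or linearization \cite{liu}. The closest non-convex result is that of Melo and Monteiro \cite{melo}, who use a corrected augmented Lagrangian and proximal weights that grow with the penalty. We know of no earlier correct proof for the unmodified iteration of \cite{hu}.

{\bf Reflected and Inertial Gradient Methods.} Our inexact gradient equals $2y^t-y^{t-1}$, as in the method of Malitsky and Tam \cite{mt}, whose non-convex theory is developed in \cite{ww,wtou}. There the gradients are evaluated at the iterates, and here at auxiliary points. Adding a squared error to the objective to form a Lyapunov function is a standard device; see \cite{ipiano}. For the optimal constant we also use an inequality of Taylor, Hendrickx and Glineur \cite{thg}, which we reprove.

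\section{Risk Minimization over Distributed Features}

Party $m\in\{1,\dots,M\}$ holds a data matrix $\D_m\in\mathbb R^{N\times d_m}$, parameters $x_m\in X_m\subset\mathbb R^{d_m}$ and a regularizer $R_m:\mathbb R^{d_m}\to\mathbb R$. Write $\D x=\sum_m\D_mx_m$, $R(x)=\sum_mR_m(x_m)$ and $X=\prod_mX_m$. Given a loss $l:\mathbb R^N\to\mathbb R$ and $\lambda\ge0$, the problem is
\[
\underset{x\in X}{\text{minimize}}\quad F(x):=l(\D x)+\lambda R(x).
\]

\section{The Parallel ADMM Sharing Algorithm}

The algorithm of \cite{hu} introduces the constraint $\D x=z$ with multiplier $y$. From any $(x^0,z^0,y^0)$ it performs the following updates, the first for all $m$ in parallel:
\begin{align}
x_m^{t+1}&\in\underset{u\in X_m}{\operatorname{argmin}}\ \lambda R_m(u)+\langle y^t,\D_mu\rangle+\frac\rho2\Big\|\sum_{k\ne m}\D_kx_k^t+\D_mu-z^t\Big\|^2,\label{eq:x}\\
z^{t+1}&=\underset{z}{\operatorname{argmin}}\ l(z)-\langle y^t,z\rangle+\frac\rho2\|\D x^{t+1}-z\|^2,\label{eq:z}\\
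y^{t+1}&=y^t+\rho(\D x^{t+1}-z^{t+1}).\label{eq:y}
\end{align}
Set
\[
r^t=\D x^t-z^t,\qquad w^t=y^t+\rho r^t.
\]
Expanding the square shows that, up to a constant, the objective in \eqref{eq:x} is
\[
g_m^t(u)=\lambda R_m(u)+\langle w^t,\D_mu\rangle+\frac\rho2\|\D_m(u-x_m^t)\|^2.
\]
Thus \eqref{eq:x} is a proximal gradient step on $F$, with $w^t$ in place of $\nabla l(\D x^t)$.

\subsection{Convergence Analysis}

We make the assumptions on the problem that appear as items 1, 3 and 4 of \cite[Assumption~1]{hu}.

\begin{assume}\label{as:problem}
\begin{enumerate}
\item $\nabla l$ is $L$-Lipschitz with $L>0$. Each $X_m$ is nonempty, closed and convex, and each $\D_m$ has full column rank.
\item $F\ge\underline f$ on $X$ for some real number $\underline f$.
\item For $m$ in an index set $\mathcal M$, $R_m$ is convex and possibly nonsmooth. For $m\notin\mathcal M$, $R_m$ is differentiable and $\nabla R_m$ is Lipschitz on $X_m$.
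\end{enumerate}
\end{assume}

The iterates exist whenever $\rho>L$. Indeed, \eqref{eq:z} is then strongly convex. By items 1 and 2, $\lambda R_m+\frac L2\|\D_m\cdot\|^2$ has an affine minorant on $X_m$, so the continuous function $g_m^t$ is coercive there. If \eqref{eq:x} has several minimizers, any one may be chosen.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:problem} hold and let $\rho>(3M+2)L$. Then:
\begin{enumerate}
\item $\|\D x^t-z^t\|\to0$.
\item Every limit point $(x^*,z^*,y^*)$ of the iterates lies in the set $Z^*$ of stationary solutions, defined by $x^*\in X$ and
\begin{align}
&x_m^*\in\underset{u\in X_m}{\operatorname{argmin}}\ \lambda R_m(u)+\langle y^*,\D_mu\rangle,\qquad m\in\mathcal M,\label{eq:s1}\\
&\langle u-x_m^*,\lambda\nabla R_m(x_m^*)+\D_m^\top y^*\rangle\ge0\quad\forall u\in X_m,\qquad m\notin\mathcal M,\label{eq:s2}\\
&\nabla l(z^*)=y^*,\qquad \D x^*=z^*.\label{eq:s3}
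\end{align}
\item If every $X_m$ is compact, then $\operatorname{dist}\big((x^t,z^t,y^t),Z^*\big)\to0$.
\end{enumerate}
\end{theorem}

We have corrected two misprints in the statement of \cite{hu}, in both cases following the proof given there. Its version of \eqref{eq:s2} has $\nabla l$ where $-\nabla R_m$ is meant, and its Part~3 calls $\D_m$ compact where $X_m$ is meant.

\subsection{Iteration Complexity Analysis}

The same lemma gives the $O(1/\epsilon)$ rate of \cite[Theorem~2]{hu}. Let
\[
\mathcal L_\beta(x,z,y)=l(z)+\lambda R(x)+\langle y,\D x-z\rangle+\frac\beta2\|\D x-z\|^2,
\]
so that $\mathcal L_\rho$ is the augmented Lagrangian, and write $\mathcal L_\beta^t$ for its value at iteration $t$. Let $\iota_m$ be the convex indicator function of $X_m$. Put $(\varphi_m,\psi_m)=(0,\lambda R_m+\iota_m)$ for $m\in\mathcal M$, and $(\varphi_m,\psi_m)=(\lambda R_m,\iota_m)$ otherwise. Define
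\begin{align*}
P_m(u,w)&=\operatorname{prox}_{\psi_m}\big[u-\nabla\varphi_m(u)-\D_m^\top w\big],\\
V^t&=\sum_m\|x_m^t-P_m(x_m^t,w^t)\|^2+\|\nabla_z\mathcal L_\rho(x^t,z^t,y^t)\|^2+\|r^t\|^2.
\end{align*}
For $X_m=\mathbb R^{d_m}$ this is the stationarity measure of \cite{hu}. In general the indicators are needed for it to vanish at stationary points on the boundary.

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $C$, independent of the starting point, with $\sum_{t\ge1}V^t\le C(\mathcal L_\rho^1-\underline f)$. In particular, for every $\epsilon>0$ we have $V^t\le\epsilon$ for some $t\le1+C(\mathcal L_\rho^1-\underline f)/\epsilon$.
\end{theorem}

\section{The Sharp Penalty Threshold}\label{sec:sharp}

Nothing in this section is needed for Theorems~\ref{thm:main} and~\ref{thm:rate}. We examine the conditions on $\rho$ printed as item 2 of \cite[Assumption~1]{hu}.

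\begin{assume}\label{as:rho}
Subproblems \eqref{eq:x} and \eqref{eq:z} are strongly convex with moduli $\gamma_m$ and $\gamma$, where $\gamma_m\ge2\sigma_{\max}(\D_m^\top\D_m)$, $\rho\gamma>2L^2$ and $\rho\ge L$.
\end{assume}

\begin{example}\label{ex}
Take $M=3$, $N=d_m=1$, $\D_m=1$, $X_m=\mathbb R$, $R_m=0$, $l(z)=z^2$ and $\rho=5$. Assumptions~\ref{as:problem} and~\ref{as:rho} hold with $L=2$, $\gamma_m=5$ and $\gamma=7$. Updates \eqref{eq:x} and \eqref{eq:z} read $x_m^{t+1}=x_m^t-w^t/5$ and $z^{t+1}=(y^t+5\D x^{t+1})/7$. By substitution,
\[
(x_m^t,z^t,y^t)=(-1)^t(3,5,10)
\]
is a run of the algorithm. It has $|r^t|=4$ for all $t$, contrary to \cite[Theorem~1]{hu}.
\end{example}

Call $\mu>0$ \emph{admissible} if $\lambda R_m+\frac{\rho-\mu}2\|\D_m\cdot\|^2$ is convex on $X_m$ for every $m$. Assumption~\ref{as:rho} makes $\mu=2$ admissible. If all $R_m$ are convex, $\mu=\rho$ is admissible.

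\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:problem} and~\ref{as:rho} hold and let $\mu$ be admissible. The conclusions of Theorem~\ref{thm:main} hold if either
\begin{enumerate}
\item[(a)] $\rho\ge3L$ and $(\rho+\mu)(\rho+2L)>3ML\rho$, or
\item[(b)] $\mu\ge(M-1)\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cycle}
Let $\rho>L>0$ and $\mu\ge2$ satisfy $(\rho+\mu)(\rho+2L)=3ML\rho$. There are an instance with compact $X$ satisfying Assumptions~\ref{as:problem} and~\ref{as:rho}, and a starting point, for which all three conclusions of Theorem~\ref{thm:main} fail. If $\mu=\rho$, its regularizers are zero.
\end{theorem}

Together these results give the correction that the printed theorem needs.

\begin{coro}\label{cor}
Consider the instances satisfying Assumptions~\ref{as:problem} and~\ref{as:rho}.
\begin{enumerate}
\item The conclusions of Theorem~\ref{thm:main} hold if $\rho\ge(3M-2)L$. For $M\ge2$, no smaller constant can replace $3M-2$.
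\item For given $M$, $L$ and $\rho\ge3L$, they always hold if and only if $(\rho+2)(\rho+2L)>3ML\rho$.
\item With no further condition on $\rho$, they always hold if and only if $M=1$. For convex regularizers, they always hold if and only if $M\le2$.
\end{enumerate}
\end{coro}

\section{Conclusion}

Viewed as an inexact proximal gradient method, parallel ADMM sharing has a convergence proof that rests on two elementary inequalities. In the worst case the penalty must grow linearly with the number of parties, and the convergence theorem of \cite{hu} holds once $\rho\ge L$ is replaced by $\rho\ge(3M-2)L$. We have not classified every triple $(M,L,\rho)$ with $\rho<3L$, and we make no claim about the privacy results of \cite{hu}.

\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Throughout, $t\ge1$, so $x^t\in X$. The optimality condition of \eqref{eq:z}, together with \eqref{eq:y}, gives
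\begin{equation}\label{eq:grad}
y^t=\nabla l(z^t).
\end{equation}
Write
\[
e_m^t=\D_m(x_m^{t+1}-x_m^t),\qquad e^t=\sum_me_m^t,\qquad E^t=\sum_m\|e_m^t\|^2,
\]
so that $\|e^t\|^2\le ME^t$. We use the standard bound for a function with Lipschitz gradient,
\begin{equation}\label{eq:taylor}
|l(z+v)-l(z)-\langle\nabla l(z),v\rangle|\le\tfrac L2\|v\|^2.
\end{equation}

\begin{lemma}\label{lem}
Under the hypotheses of Theorem~\ref{thm:main}, $\sum_tE^t<\infty$ and $\sum_t\|r^t\|^2<\infty$.
\end{lemma}

\noindent{\bf Proof.} Let $b=\rho/L-2$, so that $b>3M$.

\emph{The residual.} By \eqref{eq:y} and \eqref{eq:grad},
\[
\rho\|r^{t+1}\|=\|y^{t+1}-y^t\|\le L\|z^{t+1}-z^t\|=L\|e^t+r^t-r^{t+1}\|.
\]
Hence $(b+1)\|r^{t+1}\|\le\|r^t\|+\|e^t\|$. Squaring and using the Cauchy--Schwarz inequality $(p+q)^2\le(1+b)(p^2+q^2/b)$, we get
\begin{equation}\label{eq:res}
(b+1)\|r^{t+1}\|^2\le\|r^t\|^2+\frac1b\|e^t\|^2.
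\end{equation}

\emph{The objective.} Summing $g_m^t(x_m^{t+1})\le g_m^t(x_m^t)$ over $m$ gives
\begin{equation}\label{eq:step}
\lambda R(x^{t+1})-\lambda R(x^t)+\langle w^t,e^t\rangle\le-\frac\rho2E^t.
\end{equation}
By \eqref{eq:grad}, the gradient error $\nabla l(\D x^t)-w^t=\nabla l(z^t+r^t)-\nabla l(z^t)-\rho r^t$ has norm at most $(\rho+L)\|r^t\|$. So \eqref{eq:taylor}, \eqref{eq:step} and $2pq\le bp^2+q^2/b$ give
\begin{align}
F(x^{t+1})-F(x^t)&\le-\frac\rho2E^t+\frac L2\|e^t\|^2+\langle\nabla l(\D x^t)-w^t,e^t\rangle\nonumber\\
&\le-\frac\rho2E^t+\frac L2\|e^t\|^2+\frac{\rho+L}2\Big(b\|r^t\|^2+\frac1b\|e^t\|^2\Big).\label{eq:obj}
\end{align}

\emph{The sum.} Let $\Phi^t=F(x^t)+\frac{\rho+L}2(b+1)\|r^t\|^2$. Add $\frac{\rho+L}2$ times \eqref{eq:res} to \eqref{eq:obj}. Since $\frac L2+\frac{\rho+L}b=\frac{3\rho}{2b}$, the result is
\begin{equation}\label{eq:descent}
\Phi^{t+1}-\Phi^t\le-\frac\rho2E^t+\frac{3\rho}{2b}\|e^t\|^2\le-\frac\rho2\Big(1-\frac{3M}b\Big)E^t.
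\end{equation}
Clearly $\Phi^t\ge\underline f$. Summing \eqref{eq:descent} and \eqref{eq:res} over $1\le t\le T$ and letting $T\to\infty$ yields
\begin{equation}\label{eq:sums}
\frac\rho2\Big(1-\frac{3M}b\Big)\sum_{t\ge1}E^t\le\Phi^1-\underline f,\qquad
b\sum_{t\ge2}\|r^t\|^2\le\|r^1\|^2+\frac Mb\sum_{t\ge1}E^t.
\end{equation}
\hfill$\square$

The rest of the proof uses the size of $\rho$ only through the conclusion of the lemma.

\medskip\noindent{\bf Part 1.} The lemma gives $r^t\to0$. It also gives $x^{t+1}-x^t\to0$, because each $\D_m$ has full column rank.

\medskip\noindent{\bf Part 2.} Let $(x^t,z^t,y^t)\to(x^*,z^*,y^*)$ along a subsequence. Then $x^*\in X$, and \eqref{eq:s3} follows from \eqref{eq:grad} and Part~1. Along the same subsequence, $x^{t+1}\to x^*$ and $w^t\to y^*$. Put $h(u)=\lambda R_m(u)+\langle y^*,\D_mu\rangle$. Since $R_m$ is continuous, the inequality $g_m^t(x_m^{t+1})\le g_m^t(u)$ becomes in the limit
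\[
h(x_m^*)\le h(u)+\frac\rho2\|\D_m(u-x_m^*)\|^2\qquad\forall u\in X_m.
\]
Replacing $u$ by $x_m^*+\theta(u-x_m^*)$ with $0<\theta\le1$ gives
\[
\frac{h(x_m^*+\theta(u-x_m^*))-h(x_m^*)}\theta\ge-\frac{\theta\rho}2\|\D_m(u-x_m^*)\|^2.
\]
Let $\theta\downarrow0$. For $m\in\mathcal M$ the left side is at most $h(u)-h(x_m^*)$, which proves \eqref{eq:s1}. For $m\notin\mathcal M$ it tends to $\langle\nabla h(x_m^*),u-x_m^*\rangle$, which proves \eqref{eq:s2}.

\medskip\noindent{\bf Part 3.} If $X$ is compact, then $x^t$, $z^t=\D x^t-r^t$ and $y^t=\nabla l(z^t)$ are bounded. By Part~2, every subsequence has a further subsequence converging to a point of $Z^*$. Hence the distance to $Z^*$ tends to zero.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}

The first-order condition for minimizing $g_m^t$ on $X_m$ reads $x_m^{t+1}=P_m(x_m^{t+1},w^t+\rho e_m^t)$. The map $P_m$ is Lipschitz on $X_m\times\mathbb R^N$, since the proximal map of a convex function is nonexpansive. So $\|x_m^t-P_m(x_m^t,w^t)\|$ is at most a constant times $\|x_m^{t+1}-x_m^t\|$, and hence at most a constant times $\|e_m^t\|$. By \eqref{eq:grad}, $\nabla_z\mathcal L_\rho(x^t,z^t,y^t)=-\rho r^t$. Therefore $V^t\le C_1(E^t+\|r^t\|^2)$.

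Since $\|r^1\|^2$ is at most a constant times $\Phi^1-\underline f$, \eqref{eq:sums} gives $\sum_{t\ge1}V^t\le C_2(\Phi^1-\underline f)$. Finally, \eqref{eq:grad} and \eqref{eq:taylor} imply, for any $\beta$,
\begin{equation}\label{eq:lower}
\mathcal L_\beta^t\ge F(x^t)+\frac{\beta-L}2\|r^t\|^2.
\end{equation}
As $b+1=(\rho-L)/L$, it follows that $\Phi^1-\underline f\le\frac{\rho+L}L(\mathcal L_\rho^1-\underline f)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

It suffices to prove the conclusion of Lemma~\ref{lem}. The function $g_m^t-\frac\mu2\|\D_m\cdot\|^2$ is convex on $X_m$ and $x_m^{t+1}$ minimizes $g_m^t$ there, so $g_m^t(x_m^t)\ge g_m^t(x_m^{t+1})+\frac\mu2\|e_m^t\|^2$. Thus \eqref{eq:step} improves to
\begin{equation}\label{eq:step2}
\lambda R(x^{t+1})-\lambda R(x^t)+\langle w^t,e^t\rangle\le-\frac{\rho+\mu}2E^t.
\end{equation}
By \eqref{eq:lower}, $\mathcal L_\beta^t\ge\underline f$ whenever $\beta\ge L$.

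\medskip\noindent{\bf Case (a).} We show that $\mathcal L_\beta^t$ decreases for $\beta=\rho^2/L$. Fix $t$ and put
\[
a=L/\rho\le\tfrac13,\qquad e=e^t,\qquad\delta=z^{t+1}-z^t,\qquad p=r^t/a,\qquad q=r^{t+1}/a.
\]
Then $y^{t+1}-y^t=Lq$, $\|q\|\le\|\delta\|$, $w^t=y^t+Lp$ and $\delta+aq=e+ap$. Consequently
\[
\langle y^{t+1},r^{t+1}\rangle-\langle y^t,r^t\rangle=\langle w^t,e\rangle-L\langle p,e\rangle-\langle y^t,\delta\rangle+La\|q\|^2.
\]
Let $B=\big(l(z^{t+1})-l(z^t)-\langle y^t,\delta\rangle\big)/L$. Using $\beta a^2=L$ and \eqref{eq:step2}, we obtain
\begin{equation}\label{eq:bracket}
\mathcal L_\beta^{t+1}-\mathcal L_\beta^t\le-\frac{\rho+\mu}2E^t+L\Big[B+\big(a+\tfrac12\big)\|q\|^2-\langle p,e\rangle-\tfrac12\|p\|^2\Big].
\end{equation}
Apply \eqref{eq:taylor} to bound $l(z^{t+1}+v)$ from below by expanding at $z^{t+1}$, and from above by expanding at $z^t$. This gives $B\le\frac12\|v\|^2+\frac12\|\delta+v\|^2-\langle q,v\rangle$. The choice $v=(q-\delta)/2$ yields the inequality of \cite{thg},
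\[
B\le\tfrac12\|\delta\|^2-\tfrac14\|\delta-q\|^2.
\]
Since $\|q\|\le\|\delta\|$ and $\frac a{1+a}\le\frac14$,
\[
B+\big(a+\tfrac12\big)\|q\|^2\le\|\delta\|^2+a\|q\|^2-\frac a{1+a}\|\delta-q\|^2=\frac{\|\delta+aq\|^2}{1+a}=\frac{\|e+ap\|^2}{1+a}.
\]
The bracket in \eqref{eq:bracket} is therefore at most
\[
\frac{\|e+ap\|^2}{1+a}-\langle p,e\rangle-\frac12\|p\|^2=\frac{3\|e\|^2}{2(1+2a)}-\frac{(1-a)\|e+(1+2a)p\|^2}{2(1+a)(1+2a)}.
\]
Dropping the last term and using $\|e\|^2\le ME^t$, we find
\[
\mathcal L_\beta^{t+1}-\mathcal L_\beta^t\le-\frac12\Big(\rho+\mu-\frac{3ML\rho}{\rho+2L}\Big)E^t.
\]
So $\sum_tE^t<\infty$. Inequality \eqref{eq:res} needs only $\rho>2L$, and summing it gives $\sum_t\|r^t\|^2<\infty$.

\medskip\noindent{\bf Case (b).} Here the argument of \cite{hong} carries over. Put $G^t=\frac{\rho+\mu}2E^t-\frac\rho2\|e^t\|^2$, which is nonnegative because $\rho+\mu\ge M\rho$. By \eqref{eq:step2}, update \eqref{eq:x} lowers $\mathcal L_\rho$ by at least $G^t$. Update \eqref{eq:z} lowers it by at least $\frac\gamma2\|z^{t+1}-z^t\|^2$. Update \eqref{eq:y} raises it by $\rho\|r^{t+1}\|^2\le\frac{L^2}\rho\|z^{t+1}-z^t\|^2$.

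Since $\rho\gamma>2L^2$ and $\mathcal L_\rho^t\ge\underline f$, both $G^t$ and $\|z^{t+1}-z^t\|^2$ are summable. So, in turn, are $\|r^t\|^2$, $\|e^t\|^2=\|z^{t+1}-z^t+r^{t+1}-r^t\|^2$ and $E^t=(2G^t+\rho\|e^t\|^2)/(\rho+\mu)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cycle}}

Take $N=d_m=1$, $\D_m=1$, $X_m=[-1,1]$, $\lambda=1$, $l(z)=\frac L2z^2$ and $R_m(u)=\frac{\mu-\rho}2u^2$. Both assumptions hold, with $\gamma_m=\mu$ and $\gamma=\rho+L$. Consider
\[
x_m^t=(-1)^t,\qquad z^t=\frac{M\rho}{\rho+2L}(-1)^t,\qquad y^t=Lz^t.
\]
Then $\rho r^t=2Lz^t$, and $w^t=3Lz^t=(\rho+\mu)x_m^t$ by the assumed equality. Hence $(g_m^t)'(u)=\mu(u+x_m^t)$, and $x_m^{t+1}=-x_m^t$ solves \eqref{eq:x}. Also
\[
y^t+\rho r^{t+1}=-Lz^t=y^{t+1}=l'(z^{t+1}),
\]
which verifies \eqref{eq:y} and the optimality condition of the strongly convex problem \eqref{eq:z}. The sequence is thus a run of the algorithm. It alternates between two points outside the subspace $\{\D x=z\}$, which contains $Z^*$, so all three conclusions fail.\hfill$\square$

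\subsection{Proof of Corollary~\ref{cor}}

{\bf Part 1.} Apply Theorem~\ref{thm:sharp} with $\mu=2$. For $M=1$, case (b) holds. For $M\ge2$, case (a) holds because $\rho\ge4L$ and $\rho+2L\ge3ML$. Conversely, let $\rho=cL$ with $1<c<3M-2$. The equality in Theorem~\ref{thm:cycle} is solved by $\mu=cL\big(\frac{3M}{c+2}-1\big)$, which is at least $2$ for large $L$.

\medskip\noindent{\bf Part 2.} If the inequality holds, use Theorem~\ref{thm:sharp}(a) with $\mu=2$. If it fails, some $\mu\ge2$ solves the equality in Theorem~\ref{thm:cycle}.

\medskip\noindent{\bf Part 3.} The first claim follows from Part~1, since Assumption~\ref{as:rho} includes $\rho\ge L$. For convex regularizers and $M\le2$, use Theorem~\ref{thm:sharp}(b) with $\mu=\rho$. For $M\ge3$, use Theorem~\ref{thm:cycle} with $L=2$ and $\mu=\rho=3M-4$.\hfill$\square$

\end{document}
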